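# Exact boundary control of a system of semilinear parabolic equations: a critical ratio of the diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two substances diffuse in an interval and are consumed by a bimolecular reaction. The feed of one is constant, and the feed of the other at one end point is the only control. We ask whether both concentrations can be brought exactly to a positive steady state. The answer changes when the ratio of the diffusion coefficients, uncontrolled over controlled, passes $7+2\sqrt6$. Below this value, the system is locally controllable in every time, with a fixed bound on the controls, if and only if its linearization passes the Fattorini–Hautus test. This is the case for a residual set of parameters of full measure, although the linearization is, for a residual set, not null controllable in any time. Above this value, there is a residual set of parameters for which the test is passed, but the system is not locally controllable in any time with any bound on the controls.

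## 1 Introduction

We study the boundary control of two semilinear parabolic equations that describe a reaction in a catalyst. The model is the one of Barthel, John and Tröltzsch [3], see also Griesse and Volkwein [12]. A harmful substance with concentration $v$ enters at one end, where a second substance with concentration $u$ is added to neutralize it. Only the feed $c$ of the second substance can be chosen. With $Q=(0,l)\times(0,T)$, the state equation is

$$
(E)\begin{cases}
u_t-k_1u_{xx}+\alpha_1u=-\gamma_1uv & \text{in } Q,\\
v_t-k_2v_{xx}+\alpha_2v=-\gamma_2uv & \text{in } Q,\\
u(0,t)-k_1u_x(0,t)=c(t),\quad u_x(l,t)=0 & \text{in } (0,T),\\
v(0,t)-k_2v_x(0,t)=d,\qquad v_x(l,t)=0 & \text{in } (0,T),\\
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0 & \text{in } (0,l).
\end{cases}
$$

In [3], the feed minimizes a quadratic cost under box constraints. Behind that problem lies the question of how much a single feed can achieve. We ask whether it can remove a disturbance of both concentrations completely in finite time.

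We fix $l>0$, take $d$ constant and choose a nominal feed $c_s$. For each parameter vector

$$\mathbf p=(k_1,k_2,\alpha_1,\alpha_2,\gamma_1,\gamma_2,c_s,d)\in\mathcal P=(0,\infty)^8$$

there is a unique positive steady state $(u_s,v_s)$, which is our target. We write

$$
K=\begin{pmatrix}k_1&0\\0&k_2\end{pmatrix},\qquad
A=\begin{pmatrix}\alpha_1+\gamma_1v_s&\gamma_1u_s\\ \gamma_2v_s&\alpha_2+\gamma_2u_s\end{pmatrix},\qquad
\gamma=\begin{pmatrix}\gamma_1\\ \gamma_2\end{pmatrix}.
$$

For $\lambda\in\mathbb C$, let $\Theta(\cdot,\lambda)=(p,q)$ solve the adjoint initial value problem

$$-K\Theta''+A^\top\Theta=\lambda\Theta,\qquad \Theta(0)=K\Theta'(0)=e_2=(0,1)^\top .$$

We call $\lambda$ a *hidden eigenvalue* if $\Theta'(l,\lambda)=0$. Then $\Theta$ is an adjoint eigenfunction on which the control does not act, since $p(0)=0$.

**Assumption (A1):** There is no hidden eigenvalue.

This is the Fattorini–Hautus test for approximate controllability of the linearized system [9]. Let $\mathcal P_-$ and $\mathcal P_+$ be the parts of $\mathcal P$ where $k_2/k_1$ is, respectively, smaller and larger than

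$$7+2\sqrt6=(1+\sqrt6)^2\approx 11.9 .$$

We prove the following. A set is *residual* if it contains a countable intersection of open dense sets.

- In $\mathcal P_-$, (A1) is necessary and sufficient for local controllability of $(E)$ in every time with a fixed bound $M>c_s$ on the controls (Theorem 3.5). For a given time, only finitely many eigenvalues have to be tested (Theorem 3.3).
- (A1) holds on a residual set of full measure. However, on a residual set the linearized system is not null controllable in any time (Theorem 4.5). So for generic parameters in $\mathcal P_-$, controllability is due to the nonlinearity.
- The critical ratio is sharp. On a residual subset of $\mathcal P_+$, (A1) holds and $(E)$ is not locally controllable in any time with any bound on the controls (Theorem 4.5).

The boundary control of linear parabolic systems by one control was studied in [10]. For different diffusion coefficients, it is known from [15] and [2] that null controllability depends on Diophantine properties of $\sqrt{k_2/k_1}$. An approximately controllable system may have a positive or infinite minimal control time, because eigenvalues condense. The nonlinear result [11] for one boundary control starts from a null controllable linearization, and [7], [13] concern distributed controls. The closest work is that of Beauchard and Marbach [4]. They design an abstract nonlinearity that recovers infinitely many lost directions, with controls in a negative Sobolev space. Quadratic obstructions were found by Marbach [16] in small time and by Nguyen and Tran [19] in arbitrary time for the Burgers equation, and in [8] for the KdV equation. We know of no earlier result in which a nonlinearity removes a minimal time caused by condensation.

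The proof of the positive result rests on two kinds of alternating feed. A fast oscillation of $c$ acts through the term $uv$ like an additional feed of $v$, but only a nonnegative one. A strongly damped oscillation can have the opposite effect when $k_2/k_1<7+2\sqrt6$. Together they supply a second control of either sign. Several tools are borrowed: the return method and power series expansions [6], the creation of directions by oscillation [1], flatness [18], time iteration [14], [17], and the Fourier analysis of quadratic obstructions [8], [19].

Section 2 treats the linearized system and computes the critical ratio. Section 3 deals with $\mathcal P_-$. Section 4 deals with $\mathcal P_+$ and with generic parameters.

## 2 The state equation and its linearization

By $C$ and $\kappa$ we denote positive constants, which may depend on $T$ and change from line to line. All constants and all terms $O(\cdot)$, $o(\cdot)$ are uniform for $\mathbf p$ in compact subsets of the parameter range under consideration, unless stated otherwise.

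### 2.1 Well-posedness and steady states

Let $H=L^2(0,l)^2$ with norm $\|\cdot\|$, and let $V=H^1(0,l)^2$. We set $\mathcal Ly=-Ky''+Ay$ and $By=y(0)-Ky'(0)$, and define $L:V\to V^*$ by

$$\langle Ly,\varphi\rangle=y(0)\cdot\varphi(0)+\int_0^l(Ky'\cdot\varphi'+Ay\cdot\varphi)\,dx .$$

If $y$ is smooth and $y'(l)=0$, then $Ly=\mathcal Ly+\delta_0By$, where $\delta_0$ is the Dirac mass at $0$. With $y=(u-u_s,v-v_s)$ and $h=c-c_s$, system $(E)$ becomes

$$y_t+Ly=N(y)+hb,\quad y(0)=y_0,\qquad N(y)=-\gamma y_1y_2,\quad b=\delta_0e_1. \tag{1}$$

In $Q$, the components satisfy

$$
\begin{aligned}
y_{1,t}-k_1y_{1,xx}+A_{11}y_1&=-\gamma_1uy_2,\\
y_{2,t}-k_2y_{2,xx}+(\alpha_2+\gamma_2u)y_2&=-A_{21}y_1 .
\end{aligned}\tag{2}
$$

We have $L=L_0+A$ with $L_0$ positive and self-adjoint. Hence the eigenvalues of $L$ lie within a bounded distance of $[0,\infty)$, and $e^{-tL}$ is holomorphic for $\operatorname{Re}t>0$. In bounded parts of smaller sectors, $L^ke^{-tL}$ has norm $O(|t|^{-k-1/2})$ from $V^*$ to $H$ and from $H$ to $V$.

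On $I=[t',t'']\subset[0,T]$, put $\mathcal SF(t)=\int_{t'}^te^{-(t-s)L}F(s)\,ds$. Then

$$
\sup_I\|\mathcal SF\|\le C\sup_I\|F\|_{V^*}^{1/2}\,\sup_{t\in I}\Big\|\int_{t'}^tF\,ds\Big\|_{V^*}^{1/2}\le C\sup_I\|F\|_{V^*}. \tag{3}
$$

To see this, split the integral at $t-\ell$, integrate by parts on $s<t-\ell$, and optimize in $\ell$. Since $L^1\subset V^*$, we also have $\|N(y)-N(\tilde y)\|_{V^*}\le C(\|y\|+\|\tilde y\|)\|y-\tilde y\|$. The contraction principle gives local existence and uniqueness in $C(I;H)$, and the following lemma.

**Lemma 2.1.** *Let $\tilde y_t+L\tilde y=N(\tilde y)+hb+F$ on $I$. If $\sup_I\|\tilde y\|$ and $\varrho=\|y(t')-\tilde y(t')\|+\sup_I\|\mathcal SF\|$ are at most $\kappa$, then the solution $y$ of (1) exists on $I$ and $\sup_I\|y-\tilde y\|\le C\varrho$.*

If $|c|,|u_0|\le M$ and $0\le v_0\le M$, the maximum principle yields

$$|u|\le M,\qquad 0\le v\le e^{\gamma_2Mt}\max(M,d), \tag{4}$$

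so the solution is global. If moreover $c,u_0\ge0$, then $u\ge0$ and $v\le\max(M,d)$.

**Lemma 2.2.** *There is a unique nonnegative steady state for $c=c_s$. It is smooth, positive and analytic in $\mathbf p$, and $L$ is invertible. For $c=c_s$, every solution with bounded nonnegative initial values converges to it in $H$.*

*Proof.* Schauder's theorem on $\{0\le u\le c_s,\ 0\le v\le d\}$ gives existence, and the strong maximum principle gives positivity.

The difference $y$ of two nonnegative solutions has reaction terms $-\gamma_i(a_1y_1+a_2y_2)$ with $a_1,a_2\ge0$. We test the $i$-th equation with $\operatorname{sgn}(y_i)/\gamma_i$ and add. Since $(a_1y_1+a_2y_2)(\operatorname{sgn}y_1+\operatorname{sgn}y_2)\ge0$, the quantity $\sum_i\|y_i\|_{L^1}/\gamma_i$ decays at least at the rate $\min_i\alpha_i$. This proves uniqueness and, by boundedness, convergence in $H$. The same argument applies to the linearization. Thus $L$ is invertible, and the implicit function theorem gives analyticity. □

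**Definition 2.3.** *System $(E)$ is locally controllable in time $T$ with bound $M$ if every $(u_0,v_0)$ in some neighborhood of $(u_s,v_s)$ in $C[0,l]^2$ is steered to $(u_s,v_s)$ at time $T$ by a control with $\|c\|_{L^\infty}\le M$.*

### 2.2 Two controllability results for the linearized system

Let $\Xi(x,z)$ be the matrix solution of $\mathcal L\Xi=z\Xi$, $\Xi(l)=\mathrm{Id}$, $\Xi'(l)=0$. Let $\mathcal Jf$ be the solution $w$ of $\mathcal Lw=f$, $w(l)=w'(l)=0$. The Volterra operator $\mathcal J$ has a kernel bounded by $C|x-x'|$, so $\|\mathcal J^n\|\le C^n/(2n)!$ in the maximum norm. Hence

$$\Xi=\sum_nz^n\Xi_n,\qquad \Xi_n=\mathcal J^n\Xi_0,\qquad\|\Xi_n\|_{C^2}\le C^{n+1}/(2n)!.$$

We say that an entire function has *order $1/2$* if its coefficients obey such bounds or, equivalently, if it is $O(e^{C|z|^{1/2}})$. In such a function we may substitute $-\partial_t$ for $z$ and apply the series to functions of Gevrey class $3/2$. The functions

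$$D(z)=\det B\Xi(\cdot,z),\qquad \mathcal Y(x,z)=\Xi(x,z)\,\operatorname{adj}\big(B\Xi(\cdot,z)\big)e_1$$

have order $1/2$ and real coefficients. The zeros of $D$ are the eigenvalues of $L$, and

$$(L-z)\mathcal Y(\cdot,z)=D(z)b. \tag{5}$$

The first result uses two controls. Its proof is the flatness argument of [18].

**Lemma 2.4.** *Let $0<\tau\le1$ and $e\in H$. There is a solution of $X_t+LX=h^Xb+g^X\delta_0e_2$ with $X(0)=e$, $X(\tau)=0$ and*
$$\|X\|+|h^X|+|g^X|\le Ce^{C/\tau^2}\|e\|\quad\text{on }[0,\tau].$$

*Proof.* Let $X^0=e^{-tL}e$ and $\phi(t)=X^0(l,t)$. On $[\tau/4,\tau]$, Cauchy's estimates give $\|\partial_t^nX^0\|_\infty\le n!\,(C/\tau)^{n+1}\|e\|$. Iterating the identity $X^0=\Xi_0\phi-\mathcal JX^0_t$, we find $X^0=\Xi(x,-\partial_t)\phi$ there.

Fix $\chi$ of Gevrey class $3/2$, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Put $X=X^0$ for $t\le\tau/4$, and $X=\Xi(x,-\partial_t)(\chi(t/\tau)\phi)$ for $t\ge\tau/4$. Let $(h^X,g^X)=BX$. The bound follows from $\sum_n(C/\tau)^{n+1}(n!)^{-1/2}\le Ce^{C/\tau^2}$. □

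The operator $L_0$ has $O(\sqrt\Lambda)$ eigenvalues below $\Lambda$. For large $\Lambda$, we can therefore fix $\Lambda'\in[\Lambda/2,\Lambda]$ at distance at least $\kappa\sqrt\Lambda$ from its spectrum. Let $\Pi_\Lambda$ be the Riesz projection of $L$ for the eigenvalues with $\operatorname{Re}\lambda<\Lambda'$. On the line $z=\Lambda'+i\omega$, the resolvents of $L$ and $L_0$ differ by $O((\Lambda+\omega^2)^{-1})$. So $\Pi_\Lambda$ differs from the corresponding projection of $L_0$ by $O(\Lambda^{-1/2})$. It follows that $\Pi_\Lambda\to\mathrm{Id}$ strongly and

$$\|w-\Pi_\Lambda w\|\le C\Lambda^{-1/2}\|w\|_V. \tag{6}$$

**Lemma 2.5.** *Suppose that no eigenvalue with $\operatorname{Re}\lambda\le\Lambda$ is hidden, and let $t_1>0$. Then every real element of $\Pi_\Lambda H$ equals $y(t_1)$ for a solution of $y_t+Ly=hb$, $y(0)=0$, with a smooth real control $h$.*

*Proof.* Write $D=PD_1$, where the polynomial $P$ collects the zeros with real part below $\Lambda'$. Let $\phi$ be of Gevrey class $3/2$ with compact support in $(0,t_1)$, and take $h=D_1(-\partial_t)\phi$. With $\hat\phi(z)=\int e^{-z(t_1-t)}\phi\,dt$, we have $\hat h=D_1\hat\phi$. By (5), for large $\Lambda_1$,

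$$(\Pi_{\Lambda_1}-\Pi_\Lambda)y(t_1)=-\frac1{2\pi i}\oint\frac{\hat\phi(z)}{P(z)}\,\mathcal Y(\cdot,z)\,dz=0,$$

because the contour encloses no zero of $P$. Hence $y(t_1)=\Pi_\Lambda y(t_1)=D_1(L)\hat\phi(L)\Pi_\Lambda b$.

The operator $D_1(L)$ is invertible on the finite-dimensional space $\Pi_\Lambda H$. By the Hautus test and the density of the functions $\phi$ in $L^2(0,t_1)$, the vectors $\hat\phi(L)\Pi_\Lambda b$ fill this space. We conclude by taking real parts. □

### 2.3 Boundary layers and the critical ratio

The response of the linearized system to the control $e^{-zt}$ is $e^{-zt}U(x,z)$, where $U(\cdot,z)=(L-z)^{-1}b$. The effect of the reaction term is measured by

$$J(z,w)=\int_0^l\big(\gamma\cdot\Theta(x,z+w)\big)\,U_1(x,z)\,U_2(x,w)\,dx .$$

Let $a_0=A_{21}(0)>0$ and $\rho_i(z)=\sqrt{-z/k_i}$ with $\operatorname{Re}\rho_i>0$. On the half-line, we define $U_1^\infty(x,\zeta)=e^{-\rho_1x}/(k_1\rho_1)$ with $\rho_1=\rho_1(\zeta)$. Further, $U_2^\infty$ is the decaying solution of

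$$k_2(U_2^\infty)''+\zeta U_2^\infty=a_0U_1^\infty,\qquad (U_2^\infty)'(0)=0, \tag{7}$$

and

$$J^\infty(\zeta,\zeta')=\gamma_2\int_0^\infty\cos\Big(x\sqrt{(\zeta+\zeta')/k_2}\Big)U_1^\infty(x,\zeta)\,U_2^\infty(x,\zeta')\,dx .$$

**Lemma 2.6.** *For $\zeta$ in a compact subset of $\mathbb C\setminus[0,\infty)$ and large $r$,*
$$|r^{1/2}U_1(x,r\zeta)-U_1^\infty(\sqrt r\,x,\zeta)|+|r^{3/2}U_2(x,r\zeta)-U_2^\infty(\sqrt r\,x,\zeta)|\le Cr^{-1/2}e^{-\kappa\sqrt r\,x}.$$
*For each $\theta_0>0$, the arc $\{(e^{i\theta},e^{-i\theta}):\theta_0\le\theta\le\pi/2\}$ has a neighborhood on which $J^\infty$ is continuous and*
$$r^{5/2}J(r\zeta,r\zeta')=J^\infty(\zeta,\zeta')+O(r^{-1/2}).$$

*Proof.* Let $z=r\zeta$, and choose $\kappa$ with $4\kappa\sqrt r\le\operatorname{Re}\rho_i(z)$. The operator $R_0=(L_0-z)^{-1}$ is diagonal, with kernels

$$\frac{e^{-\rho_i|x-x'|}+e^{-\rho_i(x+x')}+e^{-\rho_i(2l-x-x')}}{2k_i\rho_i}+O\big(r^{-1}e^{-2\kappa\sqrt r|x-x'|}\big).$$

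It has norm $O(1/r)$ with respect to $\sup_xe^{\kappa\sqrt rx}|f(x)|$. In this norm, the Neumann series gives $U=R_0b-R_0AR_0b+O(r^{-5/2})$. The second component of $R_0b$ vanishes and $A_{21}(x)=a_0+O(x)$, which proves the first claim.

Variation of constants and Gronwall's inequality give, for all $\lambda\in\mathbb C$,

$$|\Theta(x,\lambda)-\cos(x\sqrt{\lambda/k_2})\,e_2|\le Cx\,e^{C|\operatorname{Im}\sqrt\lambda|x}.$$

Near the arc, $|\operatorname{Im}\sqrt{\zeta+\zeta'}|$ is small, so the decay of $U_1U_2$ dominates this growth. The second claim follows by rescaling $x$. □

We set $j(\theta)=\operatorname{Re}J^\infty(e^{i\theta},e^{-i\theta})$ for $0<\theta\le\pi/2$, and $m=\sqrt{k_2/k_1}$.

**Lemma 2.7.** *We always have $j(\pi/2)<0$. In $\mathcal P_-$, $j(\theta)>0$ for all small $\theta>0$. In $\mathcal P_+$, $j(\theta)\le-\kappa\theta$ on $(0,\pi/2]$.*

*Proof.* We replace $U_1^\infty$ by means of (7) and integrate by parts. The terms containing $|U_2^\infty|^2$ cancel, and

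$$j(\theta)=-\frac{\gamma_2k_2}{a_0}\int_0^\infty\cos\Big(x\sqrt{2\cos\theta/k_2}\Big)\,|(U_2^\infty)'|^2\,dx .$$

This shows $j(\pi/2)<0$. For $m\ne1$,

$$U_2^\infty=\frac{a_0}{\zeta(k_1-k_2)}\Big(\frac{e^{-\rho_1x}}{\rho_1}-\frac{e^{-\rho_2x}}{\rho_2}\Big). \tag{8}$$

Put $\rho=\sqrt{-e^{i\theta}}$, $a=\operatorname{Re}\rho=\sin(\theta/2)$ and $\mu^2=2\cos\theta=2-4a^2$. Then $j=-\gamma_2a_0k_2^{3/2}(k_1-k_2)^{-2}\,\mathcal I$, where

$$
\mathcal I=\int_0^\infty\cos(\mu x)\,|e^{-m\rho x}-e^{-\rho x}|^2dx
=\frac{2ma}{4m^2a^2+\mu^2}+\frac{2a}{4a^2+\mu^2}-2\operatorname{Re}\frac{m\rho+\bar\rho}{(m\rho+\bar\rho)^2+\mu^2}.
$$

We introduce the positive numbers

$$d_1=1+2(m^2-1)a^2,\qquad d_2=|(m\rho+\bar\rho)^2+\mu^2|^2=(m^2-2m-1)^2+8m(m^2-1)a^2 .$$

Then $\mathcal I/a=m/d_1+1-2\big(m^3-m^2+m+3+4(m^2-1)a^2\big)/d_2$. Over the common denominator, the numerator contains the factor $(m+1)(m-1)^2$, and we obtain

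$$j(\theta)=\frac{\gamma_2a_0k_2^{3/2}}{k_1^2(m+1)}\,\frac{a}{d_1d_2}\,\Big[6-(m-1)^2-2(m+1)(m-3)^2a^2-16(m^2-1)a^4\Big].$$

By continuity, this holds for $m=1$ as well. Since $(m-1)^2<6$ exactly when $m<1+\sqrt6$, both remaining claims follow. □

## 3 The problem below the critical ratio

### 3.1 A fast oscillation of the feed

We first show that an oscillation of $c$ imitates any nonnegative additional feed $g$ of the second substance. This does not depend on the ratio $k_2/k_1$.

**Lemma 3.1.** *Let $I=[t',t'']\subset[0,T]$, let $g$ be measurable with $0\le g\le\eta^2$, and let $\omega\ge\max(C,|I|^{-2})$. There are smooth real functions with $W_t+LW=h^Wb+R^W$ and $W(t')=W(t'')=0$ such that, on $I$,*

$$|h^W|+\|W\|\le C\eta\omega^{5/4},\qquad\|R^W\|\le C\eta\omega^{-20},$$

$$\|W\|_{L^1}+\omega\Big\|\int_{t'}^tW\,ds\Big\|_{L^1}\le C\eta\omega^{1/4}, \tag{9}$$

$$\big\|\mathcal S\big(N(W)-g\,\delta_0\gamma/\gamma_2\big)\big\|\le C\eta^2\omega^{-1/4}. \tag{10}$$

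*Proof.* Divide $I$ into equal intervals $[s_n,s_n+\ell]$ with $\frac12\omega^{-1/2}\le\ell\le\omega^{-1/2}$, and let $g_n$ be the mean values of $g$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. With $j_0=-2j(\pi/2)>0$, put

$$\phi(t)=\sum_n(g_n/j_0)^{1/2}\chi\big((t-s_n)/\ell\big),$$

so that $|\phi^{(k)}|\le C_k\eta\omega^{k/2}$. We define $h^W=2\omega^{5/4}\phi\cos\omega t$ and

$$W=2\omega^{5/4}\operatorname{Re}\Big(e^{-i\omega t}\sum_{k=0}^{43}\frac{(-1)^k}{k!}\,\phi^{(k)}(t)\,\partial_z^kU(x,i\omega)\Big).$$

Lemma 2.6 and Cauchy's estimates give $|\partial_z^kU_1|+\omega|\partial_z^kU_2|\le C_k\omega^{-1/2-k}e^{-\kappa\sqrt\omega x}$. Since $(L-z)\partial_z^kU=k\,\partial_z^{k-1}U$ for $k\ge1$, the sum telescopes under $\partial_t+L$. Besides $h^Wb$, only the term with $\phi^{(44)}\partial_z^{43}U$ remains. This gives the first two bounds. Two integrations by parts in time give (9).

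Next, by Lemma 2.6,

$$W_1W_2=2\phi^2\sqrt\omega\,\operatorname{Re}\big(U_1^\infty\overline{U_2^\infty}+e^{-2i\omega t}U_1^\infty U_2^\infty\big)(\sqrt\omega x,i)+O\big(\eta^2e^{-\kappa\sqrt\omega x}\big).$$

Because $V\subset C^{1/2}$, we have in $V^*$, with a constant $C_0$,

$$N(W)=\phi^2\big(j_0+\operatorname{Re}(C_0e^{-2i\omega t})\big)\,\delta_0\gamma/\gamma_2+O(\eta^2\omega^{-1/4}).$$

The functions $j_0\phi^2-g$ and $\phi^2e^{-2i\omega t}$ are $O(\eta^2)$, and their primitives are $O(\eta^2\omega^{-1/2})$. Now (3) yields (10). □

### 3.2 A damped oscillation of the feed

The next result is the main step. It provides a solution $Y$ of the linearized system that dies out at time $T$, and whose quadratic effect is compensated by a *strictly positive* feed $G$ of the second substance.

**Theorem 3.2.** *Let $\mathbf p\in\mathcal P_-$ and $T>0$. There are $\kappa_0>0$, $\sigma\in(0,1/160]$ and smooth real functions with*

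$$
\begin{aligned}
Y_t+LY&=h^Yb\quad\text{on }[0,T),\qquad Y(0)=0,\\
Z_t+LZ&=N(Y)+h^Zb+G\,\delta_0e_2+R\quad\text{for } t<T \text{ close to } T,
\end{aligned}
$$

*such that, with $E(t)=\exp(-\kappa_0(T-t)^{-3})$ and as $t\to T$,*

$$\|Y\|_\infty+\|Y_t\|_\infty+|h^Y|\le E^{1/2+o(1)},\qquad\|Z\|_V+|h^Z|\le E^{1+o(1)},$$

$$\|R\|\le E^{1+2\sigma},\qquad G=E^{1+o(1)}>0 .$$

*Proof.* (i) *The linear part.* By Lemma 2.7, we can fix $\theta\in(0,\pi/2)$ with $j(\theta)>0$. Let $\kappa_0=\frac23\cos\theta$ and $\tau=T-t$. On a vertical line in $\operatorname{Re}z>0$, consider the measure

$$d\nu_\tau(z)=\frac1{2\pi i}\exp\Big(z\tau-\frac43e^{i\theta/4}z^{3/4}\Big)dz .$$

Its density decays like $e^{-\kappa|z|^{3/4}}$. So functions of order $1/2$ are integrable, and their integrals do not depend on the line. The function $f(t)=\int d\nu_\tau$ is analytic for $t<T$, and

$$\mathsf Y:=\int\mathcal Y(\cdot,z)\,d\nu_\tau(z)=\mathcal Y(\cdot,-\partial_t)f .$$

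Let $\chi$ be of Gevrey class $3/2$, zero near $t=0$ and equal to $1$ for $t\ge T/2$. We put

$$Y=2\operatorname{Re}\mathcal Y(\cdot,-\partial_t)(\chi f),\qquad h^Y=2\operatorname{Re}D(-\partial_t)(\chi f).$$

The equation for $Y$ follows from (5), and $Y=2\operatorname{Re}\mathsf Y$ for $t\ge T/2$.

With $r=\tau^{-4}$ and $z=r\zeta$, the exponent in $d\nu_\tau$ is $\tau^{-3}\psi(\zeta)$, where $\psi(\zeta)=\zeta-\frac43e^{i\theta/4}\zeta^{3/4}$. At $\zeta=e^{i\theta}$,

$$\psi=-\tfrac13e^{i\theta},\qquad\psi'=0,\qquad\psi''=\tfrac14e^{-i\theta}.$$

Along a vertical line, $\operatorname{Re}\psi$ has the derivative $|\zeta|^{-1/4}\sin((\theta-\arg\zeta)/4)$. On the line through $e^{i\theta}$, it therefore has its unique maximum at $e^{i\theta}$. A factor of order $1/2$ is $O(\exp(C\tau^{-2}|\zeta|^{1/2}))$. This proves the bounds for $Y$, $Y_t$ and $h^Y$.

By rotating the line, $\mathsf Y$ extends holomorphically to a small sector of complex $\tau$. The substitution $z=e^{-i\arg\tau}z'$ replaces $\tau$ by $|\tau|$ and $\theta$ by $\theta-3\arg\tau$. Thus, for small $|\tau|$,

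$$\|\mathsf Y\|_\infty\le\exp\Big(-\tfrac13\operatorname{Re}(e^{i\theta}\tau^{-3})+C|\tau|^{-2}\Big). \tag{11}$$

We have $N(Y)=-2\gamma\operatorname{Re}(\mathsf Y_1\mathsf Y_2+\mathsf Y_1\overline{\mathsf Y_2})$, and we treat the two products separately.

(ii) *The oscillating product.* Let $F(\tau)=-\gamma\mathsf Y_1\mathsf Y_2$, which is holomorphic in $\tau$, and let $w=\epsilon^2+i\epsilon$. For small fixed $\epsilon>0$, and then small $\sigma>0$, we have for $0\le s\le1$

$$\operatorname{Re}\big(e^{i\theta}(1+sw)^{-3}\big)=\cos\theta+3s\epsilon\sin\theta+O(s\epsilon^2)\ge(1+3\sigma s)\cos\theta .$$

Integrating along the segment, we define $Z^{\rm osc}=\int_\tau^{(1+w)\tau}e^{-(\tau'-\tau)L}F(\tau')\,d\tau'$. Then

$$(\partial_t+L)Z^{\rm osc}=F(\tau)-(1+w)e^{-w\tau L}F\big((1+w)\tau\big).$$

By (11), $\|Z^{\rm osc}\|_V\le E^{1+o(1)}$, and the last term has norm at most $E^{1+3\sigma+o(1)}$. We let $R$ be twice its real part, including the minus sign.

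(iii) *The non-oscillating product.* Let $\mathcal Z(x,z,z')$ solve

$$(\mathcal L-z-z')\mathcal Z=-\gamma\,\mathcal Y_1(x,z)\,\mathcal Y_2(x,z'),\qquad\mathcal Z(l)=\mathcal Z'(l)=0 .$$

It is entire in $(z,z')$ and bounded in $C^2[0,l]$ by $C\exp(C|z|^{1/2}+C|z'|^{1/2})$. We set

$$Z^{\rm av}=\iint\mathcal Z(\cdot,z,\bar z')\,d\nu_\tau(z)\,\overline{d\nu_\tau(z')},$$

$$Z=2\operatorname{Re}(Z^{\rm osc}+Z^{\rm av}),\qquad (h^Z,G)=2\operatorname{Re}BZ^{\rm av}.$$

The equation for $Z$ and all upper bounds follow as in (i). Green's formula with $\Theta(\cdot,z+z')$ shows that, off the spectrum,

$$(B\mathcal Z)_2(z,z')=D(z)D(z')J(z,z'). \tag{12}$$

(iv) *The sign of $G$.* We have $D(0)\ne0$ by Lemma 2.2. The theorems of Hadamard and Jensen give $D(z)=D(0)\prod_n(1-z/\lambda_n)$ with $|\lambda_n|\ge\kappa n^2$. In a narrow sector around $\arg z=\theta$, for large $|z|$,

$$|D'/D|\le C\sum_n(|z|+n^2)^{-1}\le C|z|^{-1/2}.$$

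So a branch of $\log D$ is $O(|z|^{1/2})$ there. On a fixed disc around $e^{i\theta}$, the holomorphic function

$$\psi_\tau(\zeta)=\psi(\zeta)+\tau^3\log D(r\zeta)=\psi(\zeta)+O(\tau)$$

therefore has a critical point $\zeta_\tau=e^{i\theta}+O(\tau)$, and $\operatorname{Re}\psi_\tau''(\zeta_\tau)\to\frac14\cos\theta>0$.

We move both lines of integration so that they pass through $r\zeta_\tau$. Let $\tilde\nu_\tau$ be the restriction of $D\,d\nu_\tau$ to $|\zeta-\zeta_\tau|\le\epsilon_1$, with $\epsilon_1$ small and fixed. By Laplace's method, its total mass $f_\tau$ and its total variation both have modulus comparable to

$$r\tau^{3/2}\exp\big(\tau^{-3}\operatorname{Re}\psi_\tau(\zeta_\tau)\big)=E^{1/2+o(1)}.$$

Moreover, $|\tilde\nu_\tau|/|f_\tau|$ concentrates at $\zeta=e^{i\theta}$. On the rest of the line, $\operatorname{Re}\psi\le-\frac13\cos\theta-\kappa|\zeta|^{3/4}$. So the part of the double integral in which either variable lies there is $O(E^{1+\kappa})$. By (12) and Lemma 2.6,

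$$G=2r^{-5/2}|f_\tau|^2\big(j(\theta)+o(1)\big)+O(E^{1+\kappa}).$$

Since $j(\theta)>0$, the theorem is proved. □

### 3.3 Necessary and sufficient controllability conditions

**Theorem 3.3.** *Let $\mathcal K\subset\mathcal P_-$ be compact and $T>0$. There is $\Lambda>0$ with the following property. If $\mathbf p\in\mathcal K$ has no hidden eigenvalue with $\operatorname{Re}\lambda\le\Lambda$, then there are $\delta,C_{\mathbf p}>0$ such that every $y_0\in H$ with $\|y_0\|\le\delta$ is steered by (1) to $y(T)=0$, with a control satisfying*
$$\|c-c_s\|_{L^\infty(0,T)}\le C_{\mathbf p}\|y_0\|^{7/16}.$$

*Proof.* We use the functions of Theorem 3.2. Let $t_n=T-e^{-\sqrt n}$, $I_n=[t_n,t_{n+1}]$ and $E_n=E(t_n)$. As $n\to\infty$, we have $E=E_n^{1+o(1)}$ on $I_n$ and $\exp(C|I_n|^{-2})=E_n^{o(1)}$. For $0<\varepsilon\le1$, consider the condition

$$\|y(t_n)-\varepsilon Y(t_n)-\varepsilon^2Z(t_n)\|\le\varepsilon^2E_n^{1+\sigma}. \tag{13}$$

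(i) *The iteration.* We show that there is $n_0$, depending only on $\mathcal K$ and $T$, such that for $n\ge n_0$ a suitable control carries (13) from $n$ to $n+1$. The terms $o(1)$ below are independent of $\varepsilon$.

Apply Lemma 2.4 on $I_n$ to the difference in (13). The resulting $X,h^X,g^X$ are bounded by $\varepsilon^2E_n^{1+\sigma+o(1)}$. Put $\eta=\varepsilon E_n^{1/2}$. Since $G=E_n^{1+o(1)}$, we have for large $n$

$$0\le g:=\varepsilon^2G+g^X\le\eta^2E_n^{o(1)}.$$

So Lemma 3.1 applies to $g$ with $\omega=\eta^{-1/10}\ge E_n^{-1/20}$. We choose

$$\tilde y=\varepsilon Y+\varepsilon^2Z+X+W,\qquad h=\varepsilon h^Y+\varepsilon^2h^Z+h^X+h^W-\frac{\gamma_1}{\gamma_2}\,g .$$

Then $\tilde y(t_n)=y(t_n)$, $\tilde y(t_{n+1})=(\varepsilon Y+\varepsilon^2Z)(t_{n+1})$, and

$$\|\tilde y\|+|h|\le\eta^{7/8}E_n^{o(1)}. \tag{14}$$

The residual $F=\tilde y_t+L\tilde y-N(\tilde y)-hb$ equals

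$$\big[g\,\delta_0\gamma/\gamma_2-N(W)\big]+\varepsilon\gamma(Y_1W_2+Y_2W_1)+\big[N(\varepsilon Y+W)-N(\tilde y)\big]+R^W+\varepsilon^2R .$$

We estimate the images of these five terms under $\mathcal S$, omitting factors $E_n^{o(1)}$.

- The first is at most $\eta^2\omega^{-1/4}$ by (10).
- By (9) and an integration by parts, the second term has $L^1$ norm at most $\eta^2\omega^{1/4}$, and its primitive has $L^1$ norm at most $\eta^2\omega^{-3/4}$. So (3) gives the bound $\eta^2\omega^{-1/4}$.
- The third is at most $\eta^{2+7/8}$, since $\|\varepsilon^2Z+X\|\le\eta^2$.
- The last two are at most $\eta^3$ and $\varepsilon^2E_n^{1+2\sigma}$.

Because $\omega^{-1/4}\le E_n^{1/80}$ and $\sigma\le1/160$, we get $\|\mathcal SF\|\le\varepsilon^2E_n^{1+2\sigma+o(1)}$. For large $n$, Lemma 2.1 now gives (13) at $n+1$.

Consequently, if (13) holds at $n_0$, then (14) and Lemma 2.1 show that $y(t)\to0$ as $t\to T$, and that $|h|\le C\varepsilon^{7/8}$ on $[t_{n_0},T)$.

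(ii) *The start.* Let $t_*=t_{n_0}$. On $[0,t_*]$, put $Z^0=\mathcal SN(Y)$. The element $w=Z(t_*)-Z^0(t_*)$ is bounded in $V$, uniformly on $\mathcal K$. By (6), we can fix $\Lambda=\Lambda(\mathcal K,T)$ such that $\|w-\Pi_\Lambda w\|\le\frac13E_{n_0}^{1+\sigma}$.

Lemma 2.5 gives a control $h^1$ whose linear response $Z^1$ satisfies $Z^1(t_*)=\Pi_\Lambda w$. We take $h=\varepsilon h^Y+\varepsilon^2h^1$ on $[0,t_*]$, and apply Lemma 2.1 with $\tilde y=\varepsilon Y+\varepsilon^2(Z^0+Z^1)$. The left-hand side of (13) at $n_0$ is then at most

$$\tfrac13\varepsilon^2E_{n_0}^{1+\sigma}+C\|y_0\|+C_{\mathbf p}\varepsilon^3 .$$

Choose $\varepsilon^2=3CE_{n_0}^{-1-\sigma}\|y_0\|$. Then (13) holds for small $\|y_0\|$, and $|h|\le C_{\mathbf p}\varepsilon^{7/8}$ on $(0,T)$. □

Applying first the constant feed and Lemma 2.2, we obtain a global statement under box constraints.

**Corollary 3.4.** *Let $\mathbf p\in\mathcal P_-$ satisfy (A1), and let $0\le c_a<c_s<c_b$. Every bounded nonnegative initial state can be steered exactly to $(u_s,v_s)$ in finite time by a control with $c_a\le c\le c_b$. Both concentrations remain nonnegative.*

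**Theorem 3.5.** *Let $\mathbf p\in\mathcal P_-$ and $M>c_s$. Then $(E)$ is locally controllable with bound $M$ in every time $T>0$ if and only if (A1) holds. The necessity of (A1) is valid in all of $\mathcal P$.*

*Proof.* Sufficiency follows from Theorem 3.3. For necessity, let $\lambda$ be hidden. Consider a solution with $T\le1$, $|c|\le M$, small $\|y_0\|_\infty$ and $y(T)=0$. By (4), $u$ is bounded. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and put $\mathcal E=\|y_2\|_Q^2+\|y_0\|^2$. The constants in this proof do not depend on $T$.

(i) *An interior estimate.* We claim that, for $0<x_0<l/2$,

$$\sup_t\int_{x_0}^ly_2^2\,dx+\int_0^T\!\!\int_{x_0}^ly_{2,x}^2\,dx\,dt\le C_{x_0}\mathcal E. \tag{15}$$

By the local energy estimate for the second equation in (2), it suffices to bound $y_1$ in $L^2(\{x>x_0/2\})$ by $C_{x_0}\mathcal E^{1/2}$.

Let $\phi$ be supported in $x\ge x_0/2$ with $\|\phi\|_Q=1$. Solve $-w_t-k_1w_{xx}+A_{11}w=\phi$, $w(T)=0$, with Neumann conditions, and extend $w$ by zero for $t>T$. Let $\chi(x)$ be smooth, zero for $x\le x_0/8$ and one for $x\ge x_0/4$. By interior regularity, $\tilde w=k_1(2\chi'w_x+\chi''w)$ is bounded in $C^2(\overline Q)$ by $C_{x_0}$.

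Testing the first equation in (2) with $\chi w$ gives $|\iint y_1(\phi-\tilde w)|\le C_{x_0}\mathcal E^{1/2}$. Testing the second with $\tilde w/A_{21}$ gives the same bound for $\iint y_1\tilde w$. This proves (15).

Comparing $y_2(x)$ with $y_2(x+x_0)$, we deduce $\|y_2\|_Q^2\le2x_0^2\|y_{2,x}\|_Q^2+3TC_{x_0}\mathcal E$. Hence, for every $\epsilon>0$ and all sufficiently small $T$,

$$\mathcal E\le\epsilon\|y_{2,x}\|_Q^2+2\|y_0\|^2. \tag{16}$$

(ii) *The obstruction.* The function $\Psi=\operatorname{Re}(e^{\lambda t}\Theta)$ solves the adjoint equation, and $\Psi_1(0,t)=0$. Therefore

$$\langle y_0,\Psi(\cdot,0)\rangle=\iint_Q(\gamma\cdot\Psi)\,y_1y_2\,dx\,dt. \tag{17}$$

The function $\varphi=\gamma\cdot\Psi/A_{21}$ is positive near $(0,0)$. We test the second equation in (2) with $\varphi y_2$, and use (15) with a fixed small $x_0$. For small $T$, this gives

$$-\langle y_0,\Psi(\cdot,0)\rangle\ge\kappa\|y_{2,x}\|_Q^2-C\mathcal E .$$

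By (16), $\langle y_0,\Psi(\cdot,0)\rangle\le C\|y_0\|^2$ if $T$ is small. This fails for small positive multiples of $\Psi(\cdot,0)$. □

## 4 The problem above the critical ratio

### 4.1 Existence of hidden eigenvalues

Let $k_1\ne k_2$ and let $|z|$ be large. For a solution of $\mathcal Ly=zy$, we put

$$X=(y_1,\ zy_2-\beta y_1),\qquad\beta=\frac{k_1A_{21}}{k_1-k_2}.$$

For a solution $(p,q)$ of the adjoint equation, we put

$$X=(zp-\beta^*q,\ q),\qquad\beta^*=\frac{k_2A_{21}}{k_2-k_1}.$$

In both cases, $X_i''-\rho_i^2X_i$ is a combination of $X_1$, $X_2$ and the derivative of the other component, with coefficients bounded in $C^2$ uniformly in $z$. For real $z=\lambda$, we take $\rho_i=i\mu_i$ with $\mu_i=\sqrt{\lambda/k_i}$. The four functions $\xi_i^\pm=\frac12(X_i\pm X_i'/\rho_i)$ satisfy

$$\xi'=(\Delta+\mathcal N(x))\xi,\qquad\Delta=\operatorname{diag}(\rho_1,-\rho_1,\rho_2,-\rho_2). \tag{18}$$

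Here $\mathcal N$ is bounded in $C^2$, and its diagonal is $O(|z|^{-1/2})$.

**Lemma 4.1.** *System (18) has a basis of solutions $e^{\Delta_{nn}x}\big(e_n+O(|z|^{-1/2})\big)$, $n=1,\dots,4$, uniformly on $[0,l]$.*

*Proof.* This is the classical argument, cf. [5]. The entries of $\Delta$ are at least $\kappa|z|^{1/2}$ apart. So there is a matrix $S(x)=O(|z|^{-1/2})$ in $C^1$ for which $S\Delta-\Delta S$ is the off-diagonal part of $\mathcal N$. The substitution $\xi=(\mathrm{Id}+S)\tilde\xi$ reduces $\mathcal N$ to $O(|z|^{-1/2})$.

In the integral equation for $e^{-\Delta_{nn}x}\tilde\xi$, we integrate the $k$-th component from $0$ if $\operatorname{Re}\Delta_{kk}\le\operatorname{Re}\Delta_{nn}$, and from $l$ otherwise. The integral operator then has norm $O(|z|^{-1/2})$. □

**Lemma 4.2.** *Let $\mathbf p\in\mathcal P$ with $k_1\ne k_2$, and let $\vartheta_1,\vartheta_2\in\mathbb R$. There is a sequence of parameters tending to $\mathbf p$, in which only $k_1$ varies, with real hidden eigenvalues $\lambda\to\infty$ such that*

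$$\sqrt2\,\mu_il\to\vartheta_i\pmod{2\pi},\qquad i=1,2. \tag{19}$$

*Moreover, $p=O(1/\lambda)$, and the vector $\xi^\Theta$ associated with $\Theta$ is bounded.*

*Proof.* For $\Theta$, we have $X(0)=(-\beta^*(0),1)$ and $X'(0)=O(1)$. Lemma 4.1 gives the stated bounds and

$$\frac{q'(l)}{\mu_2}=-\sin\mu_2l+O(\lambda^{-1/2}),\qquad\frac{\lambda p'(l)-\beta^*(l)q'(l)}{\mu_1}=\beta^*(0)\sin\mu_1l+O(\lambda^{-1/2}).$$

The integers $n$ for which $\sqrt2\pi n$ lies in a given open arc modulo $2\pi$ have bounded gaps. Hence there are integers $n_1,n_2\to\infty$ with $n_1/n_2\to m$ and $\sqrt2\pi n_i\to\vartheta_i$ modulo $2\pi$.

We regard $\mu_1,\mu_2$ as independent variables, with $\lambda=k_2\mu_2^2$ and $k_1=\lambda/\mu_1^2$. By the Poincaré–Miranda theorem, the two expressions above have a common zero in the square $|\mu_il-\pi n_i|\le n_2^{-1/2}$. At this zero, $\Theta'(l)=0$. □

### 4.2 An obstruction in arbitrary time

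**Lemma 4.3.** *Let $\mathbf p\in\mathcal P_+$ and $\vartheta_1=\pi$. For one of the choices $\vartheta_2=\pm\pi/2$, the following holds far out in the sequence of Lemma 4.2. For all $z=\lambda/2+i\omega$, $\omega\in\mathbb R$,*

$$\|(L-z)^{-1}\|_{H\to H}\le\frac{C\sqrt\lambda}{|z|},\qquad|U_1|+|z||U_2|\le C|z|^{-1/2},\qquad\operatorname{Re}J(z,\bar z)\le-\kappa\,\frac{\log\lambda}{|z|^3}.$$

*Proof.* The eigenvalues of $L_0$ are the numbers $k_i\mu^2$ with $k_i\mu\tan\mu l=1$. By (19), their distance from $\lambda/2$ is at least $\kappa\sqrt\lambda$. So the resolvent is $O((\sqrt\lambda+|\omega|)^{-1})$, which gives the first bound.

By symmetry, let $\omega\ge0$. For any fixed $\epsilon>0$, the range $\omega\ge\epsilon\lambda$ is covered by Lemmas 2.6 and 2.7. We now assume $\omega\le\epsilon\lambda$ with $\epsilon$ small.

(i) *The function $U$.* Write $\rho_i=a_i-ib_i$ with $a_i\ge0$ and $b_i>0$. Then $a_1=ma_2$, $a_2$ is comparable to $\omega/\sqrt\lambda$, and $b_i^2=\mu_i^2/2+a_i^2$. Thus

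$$2b_il=\vartheta_i+o(1)\pmod{2\pi}\qquad\text{if }a_2\le\lambda^{1/8}. \tag{20}$$

In particular, $|1-e^{-2\rho_il}|\ge\kappa$ for all $\omega$ in our range, and $w_i:=\coth\rho_il=1+O(e^{-2a_il})$.

With $s_1=1/k_1$ and $s_2=-\beta(0)/k_1$, the boundary conditions for $U$ become

$$X_i'(0)=-s_i+O(|X(0)|),\qquad X_i'(l)=O(|X(l)|).$$

We insert the basis of Lemma 4.1, normalized by $e^{-\rho_ix}$ and $e^{-\rho_i(l-x)}$. Up to $O(\lambda^{-1/2})$, the resulting $4\times4$ matrix consists of two blocks with determinants $\pm(1-e^{-2\rho_il})$. Therefore

$$\sup_x|\xi|\le C\lambda^{-1/2},\qquad\xi_i^\pm(0)=\frac{s_i}{2\rho_i}(w_i\mp1)+O(\lambda^{-1}). \tag{21}$$

This proves the bounds for $U$.

(ii) *Reduction to boundary terms.* Since $p=O(1/\lambda)$,

$$\bar zJ(z,\bar z)=\gamma_2\int_0^lq\,X_1(\bar X_2+\beta\bar X_1)\,dx+O(\lambda^{-2}).$$

The integrand has the form $g(x)\Upsilon$, with a smooth row vector $g$ and $\Upsilon=\xi^\Theta\otimes\xi\otimes\bar\xi=O(1/\lambda)$. By (18), $\Upsilon'=(\Delta_3+\mathcal N_3)\Upsilon$, where $\mathcal N_3$ is bounded in $C^2$ and $\Delta_3$ is diagonal with entries $\pm i\mu_n\pm\rho_i\pm\bar\rho_k$.

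At $\omega=0$, each entry is $ib_2$ times a sum of one of the numbers $\pm\sqrt2,\pm\sqrt2m$ and one of $0,\pm2,\pm(m-1),\pm(m+1),\pm2m$. For $m>1+\sqrt6$,

$$0<\sqrt2<2<m-1<m+1<\sqrt2m<2m .$$

So $\Delta_3^{-1}=O(\lambda^{-1/2})$ if $\epsilon$ is small. Inserting $\Upsilon=(\Delta_3+\mathcal N_3)^{-1}\Upsilon'$ and integrating by parts twice, we get

$$\int_0^lg\Upsilon\,dx=\big[g\Delta_3^{-1}\Upsilon\big]_0^l+O(\lambda^{-2}).$$

Reversing all three signs $\pm$ leaves $g$ unchanged and changes the sign of $\Delta_3$. By the boundary conditions at $l$, it changes $\Upsilon(l)$ only by $O(\lambda^{-3/2})$. Hence the term at $l$ is $O(\lambda^{-2})$.

At $0$, the two components of $\xi^\Theta$ that belong to $q$ equal $\frac12+O(\lambda^{-1/2})$. With (21) and $\Phi(s)=s/(s^2+\mu_2^2)$, we find

$$J(z,\bar z)=\frac{\gamma_2}{\bar z}\big(T_{12}+\beta(0)T_{11}\big)+O(\lambda^{-3}),$$

$$T_{ik}=\frac{s_is_k}{2\rho_i\bar\rho_k}\Big[(w_i+\bar w_k)\Phi(\rho_i+\bar\rho_k)+(\bar w_k-w_i)\Phi(\rho_i-\bar\rho_k)\Big].$$

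(iii) *The sign.* By homogeneity, the last formula can be written as

$$-\lambda^{5/2}\operatorname{Re}J(z,\bar z)=\operatorname{Re}\sum_{i=1}^2C_i(\omega/\lambda)\,w_i+O(\lambda^{-1/2}),$$

with smooth functions $C_i$ on $[0,\epsilon]$. If $w_1,w_2$ are replaced by $1$, then by (8) we recover the integral on the half-line. So Lemma 2.7 gives $\operatorname{Re}(C_1+C_2)\ge\kappa\omega/\lambda$.

At $\omega=0$ the $\rho_i$ are imaginary, and hence $C_i(0)=-i\Gamma_i$ with real $\Gamma_i$. The number $\Gamma_2$ is a nonzero multiple of

$$\frac{m-1}{(m-1)^2-2}+\frac{m+1}{(m+1)^2-2}>0 .$$

We choose $\vartheta_2=\frac\pi2\operatorname{sgn}\Gamma_2$, with $\Gamma_2$ evaluated at $\mathbf p$. Since $(\omega/\lambda)(w_i-1)=O(\lambda^{-1/2})$,

$$-\lambda^{5/2}\operatorname{Re}J\ge\kappa\frac\omega\lambda+\sum_i\Gamma_i\operatorname{Im}w_i-C\lambda^{-1/2},\qquad\operatorname{Im}w_i=\frac{\sin2b_il}{\cosh2a_il-\cos2b_il}.$$

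If $a_2\le\lambda^{1/8}$, then (20) and $a_1\ge a_2$ show that the sum is at least $\kappa e^{-2a_2l}$. Otherwise, the sum and $e^{-2a_2l}$ are $O(\lambda^{-1/2})$. In both cases,

$$-\lambda^3\operatorname{Re}J\ge\kappa\big(a_2+\sqrt\lambda\,e^{-2a_2l}\big)-C .$$

The minimum of the bracket over $a_2\ge0$ is at least $\kappa\log\lambda$. □

**Theorem 4.4.** *Let $\mathbf p\in\mathcal P_+$ and $T,M>0$. For all parameters sufficiently far out in the sequence of Lemma 4.3, system $(E)$ is not locally controllable in time $T$ with bound $M$.*

*Proof.* Let $y_0=\varepsilon\Theta(\cdot,\lambda)$, with $\varepsilon>0$ so small that $\|y_0\|_{C^1}\le1$ and $v_0\ge0$. Suppose that $|c|\le M$ and $y(T)=0$. We extend $y$ by zero for $t>T$, and by $(1+t)_+y_0$ for $t<0$. We extend $h$ by zero.

Then $y_t+Ly=hb+F$ on $\mathbb R$, where $F=N(y)$ for $t>0$. For $t<0$ we have $\|F\|\le C_\lambda\varepsilon$, because $\Theta$ satisfies the boundary conditions of $L$. Only the constants $C_\lambda$ depend on $\lambda$, and all constants may depend on $M$. We write

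$$\|f\|_\lambda=\|e^{\lambda t/2}f\|_{L^2((0,l)\times\mathbb R)},\qquad\ell=\sqrt{\log\lambda/\lambda}.$$

(i) *The nonlinear term.* We claim that

$$\|F\|_\lambda\le C\ell\,\|y_2\|_\lambda+C_\lambda\varepsilon. \tag{22}$$

By (4), $y_1$ solves a one-dimensional heat equation with bounded source, bounded Neumann data and Lipschitz initial value. The representation by the heat kernel gives

$$|y_1(x,t)-y_1(x',t')|\le C_1\big(|x-x'|+|t-t'|^{1/2}\big),\qquad t,t'\ge0 .$$

Let $t_1\ge0$ be the last time at which $\|y_1(t_1)\|_\infty\ge(4C_1+1)\ell$. If there is no such time, (22) is clear. Otherwise, $y_1$ has one sign and $|y_1|\ge\ell$ on a rectangle

$$\mathcal R=[x_1,x_1+\ell]\times[t_1+8\ell^2,t_1+9\ell^2]\subset\overline Q .$$

We test the second equation in (2) with a bump function scaled to $\mathcal R$. This gives $\ell^4\le C\ell^{-1/2}\|y_2\|_{L^2(\mathcal R)}$. Hence

$$\|y_2\|_\lambda\ge\kappa\ell^{9/2}\lambda^4e^{\lambda t_1/2}\ge\kappa\ell^{-1}e^{\lambda t_1/2}.$$

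The interval $[0,t_1]$ contributes at most $Ce^{\lambda t_1/2}$ to $\|F\|_\lambda$, and $|F|\le C\ell|y_2|$ for $t>t_1$. This proves (22).

(ii) *The quadratic form.* Let $\hat y(z)=\int e^{zt}y\,dt$ for $z=\lambda/2+i\omega$. Then $\hat y=\hat hU+(L-z)^{-1}\hat F$. Put $\mathcal H^2=\int|\hat h|^2|z|^{-3}d\omega$. Parseval's identity and Lemma 4.3 give $\|y_2\|_\lambda\le C\mathcal H+C\lambda^{-1/2}\|F\|_\lambda$. With (22), we obtain for large $\lambda$

$$\|F\|_\lambda\le C\ell\,\mathcal H+C_\lambda\varepsilon .$$

Now we apply Parseval's identity to (17) with $\Psi=e^{\lambda t}\Theta$. Negative times contribute $O(\varepsilon^2)$. By Lemma 4.3,

$$
\begin{aligned}
\varepsilon\|\Theta\|^2&\le-\kappa\log\lambda\;\mathcal H^2+C\sqrt\lambda\,\mathcal H\,\|F\|_\lambda+C\|F\|_\lambda^2+C\varepsilon^2\\
&\le\big(-\kappa\log\lambda+C\sqrt{\log\lambda}\big)\mathcal H^2+C_\lambda\varepsilon^2 .
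\end{aligned}
$$

For large $\lambda$, the bracket is negative. The inequality is then false for all small $\varepsilon>0$. □

### 4.3 Generic parameters

**Theorem 4.5.**

*(a) Assumption (A1) holds on a residual subset of $\mathcal P$ whose complement has measure zero.*

*(b) On a residual subset of $\mathcal P$, the linearized system $y_t+Ly=hb$ is not null controllable by $L^2$ controls in any time.*

*(c) For every $T>0$, there is an open subset of $\mathcal P_-$, with complement of measure zero in $\mathcal P_-$, on which $(E)$ is locally controllable in time $T$ with every bound $M>c_s$. It contains all points of $\mathcal P_-$ that satisfy (A1).*

*(d) On a residual subset of $\mathcal P_+$, (A1) holds and there are no $T,M>0$ for which $(E)$ is locally controllable in time $T$ with bound $M$.*

*Proof.* (a) The set of parameters having a hidden eigenvalue with $\operatorname{Re}\lambda\le\Lambda$ is closed. It suffices to show that it has measure zero.

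We replace $\gamma$ by $s\gamma$ with $0<s<s_1$, and take $\Lambda$ large in terms of $s_1$. Then $\Pi_\Lambda$ is analytic in $s$ and has constant rank $n$. The Gram determinant of the vectors $L^k\Pi_\Lambda b$, $0\le k<n$, is analytic in $s$. By the Hautus test, it vanishes exactly when some eigenvalue with real part below $\Lambda'$ is hidden.

Suppose that this determinant vanishes identically. Along a sequence $s\to0$, the hidden eigenvalues converge to some $\lambda$, and $v_s\to v^0>0$, $q\to q^0$, $p/s\to p^1$. Here $(\lambda,q^0)$ is an eigenpair of $-k_2\partial_x^2+\alpha_2$ with our boundary conditions, and

$$-k_1(p^1)''+(\alpha_1-\lambda)p^1=-\gamma_2v^0q^0,\qquad p^1(0)=(p^1)'(0)=(p^1)'(l)=0 .$$

Consequently,

$$\int_0^lv^0q^0\cos\Big((l-x)\sqrt{(\lambda-\alpha_1)/k_1}\Big)dx=0 .$$

The function $v^0$ and the countably many eigenpairs do not depend on $\alpha_1$. By uniqueness of the cosine transform, each such integral is a nonzero entire function of $\alpha_1$. So, except for countably many $\alpha_1$, the determinant has only isolated zeros in $s$. Fubini's theorem completes the proof of (a).

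(b) Consider the parameters for which every $y_0$ with $\|y_0\|\le1$ is steered to zero in time $n$ by the linearized system, with $\|h\|_{L^2}\le n$. This set is closed, by weak compactness. It contains no parameter with a hidden eigenvalue, so it is nowhere dense by Lemma 4.2. By the closed graph theorem, the union over $n$ contains all parameters that are null controllable in some time.

(c) Let $\mathbf p\in\mathcal P_-$ satisfy (A1). We apply Theorem 3.3 to a compact neighborhood of $\mathbf p$. Its hypothesis is an open condition, so it holds near $\mathbf p$. The claim follows from (a).

(d) Let $\mathcal F_n$ be the set of parameters with $v_s\ge1/n$ for which every continuous $y_0$ with $\|y_0\|_\infty\le1/n$ is steered to zero by (1) in time $n$, with $|c|\le n$. This set is closed. Indeed, by (4), weak-$*$ compactness of the controls and the Aubin–Lions lemma, we can pass to the limit in $(E)$.

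By Theorem 4.4, $\mathcal F_n$ has no interior point in $\mathcal P_+$. Every parameter that is locally controllable for some $T$ and $M$ belongs to some $\mathcal F_n$. Together with (a), this proves (d). □

**Remark 4.6.** The statements (b) and (d) are meant in the sense of Baire category, and we make no claim about the measure of these sets. At $k_2/k_1=7+2\sqrt6$, we do not know whether (A1) is sufficient. The proofs use one space dimension and a target that does not depend on time.
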